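# Accelerated Constraint Satisfaction for Strongly Monotone MDP Congestion Games without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator wants to enforce affine constraints on a Markov decision process (MDP) congestion game whose costs it does not know. It can post tolls and observe approximate equilibria. For games with a strongly convex potential, Li et al. proved that after $k$ rounds, dual ascent has error of order $1/k$ plus the mean equilibrium error. We remove the potential and improve the rate. We assume continuously differentiable costs whose Jacobians are uniformly positive definite, with numerical range in a sector of half-angle $\theta<\pi/2$. The operator must know $\theta$ and the definiteness constant. For exact equilibria and every $q<2-2\theta/\pi$, a fractional-order toll update brings the toll gap and the constraint violation of its last iterate to $O(k^{-q})$, with dimension-free constants. No deterministic algorithm that observes constraint values achieves a dimension-free exponent above $2-2\theta/\pi$. For inexact equilibria, a memory parameter trades this speed against error accumulation, and its smallest value gives bounds of the original order.

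## 1 Introduction

MDP congestion games model large populations that compete for shared resources under stochastic dynamics [2]. An operator can steer such a population into a prescribed set of distributions by charging tolls. When the costs are unknown, the tolls must be learned from the population's responses.

Li, Yu, Miguel, Calderone, Ratliff and Açıkmeşe [1] do this by inexact gradient ascent on a dual function $d$. With step size $\gamma$ and accumulated equilibrium error $E^k$, their main theorem bounds the average toll $\bar\tau^k$ by
$$d(\tau^\star)-d(\bar\tau^k)\le \frac1k\Big(\frac{\|\tau^0-\tau^\star\|^2}{2\gamma}+2E^k\Big).$$
They also bound the average constraint violation and the distance to the constrained equilibrium.

This analysis needs a potential, so any two state-action pairs must affect each other's costs equally. Merging traffic and one-way spillover break this symmetry [4,5]. Without a potential there is no dual function to accelerate. To our knowledge, the best dimension-free rate known for learning tolls from equilibria in such games is $O(1/k)$.

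**Contributions.** We consider continuously differentiable costs with uniformly positive definite Jacobians. We measure their asymmetry by an angle $\theta<\pi/2$, assumed known along with the definiteness constant, and set
$$q_\theta=2-2\theta/\pi\in(1,2].$$

1. For every $1<q<q_\theta$, we extend the three guarantees of [1] to these games. With memory $m$, the initial-distance term in the toll bound is divided by $m^{q-1}$ and the error term is multiplied by $m$, up to a factor $\log(2m)$ (Theorem 1 and Corollary 1).
2. With exact equilibria, the last iterate attains every exponent below $q_\theta$ (Theorem 2). The rate $1/k$ is therefore beaten on every game in the class.
3. The exponent $q_\theta$ cannot be exceeded in a dimension-free bound for deterministic algorithms that observe constraint values, even for affine costs (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 define the game and the tolling problem. Section 5 gives the algorithm and its guarantees, and Section 6 gives an example. The proofs are in the appendix.

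## 2 Literature Overview

Learning tolls from equilibrium queries is studied for routing games in [6,7]. Chandak, Bistritz and Bambos [8] allow strongly monotone games without a potential. Their players learn while the prices move, and their mean-square rate is close to $k^{-1/4}$.

For potential games, acceleration with an inexact oracle is known [9,10]. The intermediate gradient method [11] has error $O(k^{-q}+k^{q-1}\epsilon)$ for $1\le q\le2$. We claim no improvement on those results when $\theta=0$.

Without a potential, the map from tolls to constraint slacks is still cocoercive. Halpern's iteration then gives an $O(1/k)$ residual [12,13], which is optimal over all cocoercive maps [14]. We show that this barrier is only the limit $\theta\to\pi/2$.

For unconstrained linear equations, the exponent $q_\theta$ is familiar from polynomial approximation on a set with a corner [15,16]. Azizian et al. [17] use spectral shapes to accelerate games through linearization. Our guarantees are global and allow nonlinear costs, inequality constraints and inexact responses.

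Several ingredients are borrowed. The update is a fractional proportional-integral controller [18]. Its analysis uses Zames–Falb multipliers [19], which were brought to optimization in [20], with exponential weights as in [21]. Bounding an area by the energy of a harmonic extension goes back to Douglas [22]. The lower bound uses a resisting oracle in the manner of Nemirovsky [23]. The main new step is Lemma 1, which turns a pointwise bound on asymmetry into a multiplier with almost the full phase $\pi/2-\theta$.

## 3 MDP Congestion Game with Asymmetric Costs

**Notation.** Norms are Euclidean or spectral, $[\cdot]_+$ is the componentwise positive part, and logarithms are natural. We write $N(\tau)$ for the normal cone of $\mathbb R_+^C$ at $\tau$. Its elements are nonpositive vectors.

Given transition probabilities $P$ and initial masses $p$, the feasible population distributions over a finite horizon form the polytope
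$$\mathcal Y=\Big\{y\ge0:\ \sum_a y_{0sa}=p_s,\ \ \sum_a y_{n+1,sa}=\sum_{s',a}P_{nss'a}\,y_{ns'a}\Big\}.\tag{1}$$
Let $\ell(y)$ be the vector of state-action costs. A distribution $y\in\mathcal Y$ is an *MDP Wardrop equilibrium* if it uses only actions of least $Q$-value [2]. Equivalently, $y$ solves the linear program of the MDP [3] with costs frozen at $\ell(y)$:
$$\langle \ell(y),y'-y\rangle\ge0\qquad\text{for all }y'\in\mathcal Y.\tag{2}$$

**Assumption 1.** The cost $\ell$ is continuously differentiable near $\mathcal Y$. There are $\alpha>0$ and $\theta\in[0,\pi/2)$ such that, at every point of $\mathcal Y$, the symmetric and skew parts $J_\pm=\frac12(\nabla\ell\pm\nabla\ell^\top)$ satisfy
$$J_+\succeq\alpha I,\qquad 2|u^\top J_-u'|\le\tan\theta\,\big(u^\top J_+u+u'^\top J_+u'\big)\quad\text{for all real }u,u'.\tag{3}$$

The second condition says that the numerical range of $\nabla\ell$ lies in the sector $|\arg z|\le\theta$.

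**Remark 1.** The potential games of [1] have $\theta=0$. In general, the first condition in (3) implies the second with $\theta=\arccos(\alpha/\max_{\mathcal Y}\|\nabla\ell\|)$, so the sector condition only quantifies the asymmetry. The quantity $\sec^2\theta$ corresponds to the degree of asymmetry used by Perakis [24].

## 4 Tolling for constraint satisfaction

The operator imposes $C$ constraints $Ay\le b$. We assume that $A\neq0$ and that some $y\in\mathcal Y$ satisfies them. A toll $\tau$ changes the cost to $\ell+A^\top\tau$. Under Assumption 1, the tolled game has a unique equilibrium $y_\tau$ [25]. Put
$$G(\tau)=b-Ay_\tau,\qquad L=\|A\|^2/\alpha.$$

**Definition 1 (Optimal toll).** A toll $\tau^\star\ge0$ is optimal if $G(\tau^\star)\ge0$ and $\langle\tau^\star,G(\tau^\star)\rangle=0$.

To obtain one, solve (2) over the constrained polytope and apply linear programming duality. We fix an optimal toll and write $y^\star=y_{\tau^\star}$. If $\ell=\nabla F$, the optimal tolls are the nonnegative maximizers of
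$$d(\tau)=\min_{y\in\mathcal Y}\ F(y)+\langle\tau,Ay-b\rangle.$$

**Definition 2 ($\epsilon$-equilibrium).** A distribution $y\in\mathcal Y$ is an $\epsilon$-equilibrium for $\tau$ if
$$\langle\ell(y')+A^\top\tau,\ y-y'\rangle\le\epsilon\qquad\text{for all }y'\in\mathcal Y.\tag{4}$$

The oracle of [1] returns an $\epsilon$-minimizer of the tolled potential, which satisfies (4) by convexity. We therefore allow every response allowed there.

In place of the dual gap we use the *toll gap*
$$\Delta(\tau,y)=\langle\tau^\star-\tau,\ Ay-b\rangle.\tag{5}$$
It controls the distance to $y^\star$, and it controls the dual gap when there is a potential.

**Proposition 1.** Under Assumption 1, let $y$ be an $\epsilon$-equilibrium for $\tau$, and let $g=b-Ay$. For all $y'\in\mathcal Y$ and $\sigma\in\mathbb R^C$,
$$\langle\ell(y')+A^\top\tau,y-y'\rangle\le2\epsilon-\tfrac\alpha2\|y-y'\|^2,\tag{6}$$
$$\langle g-G(\sigma),\tau-\sigma\rangle+2\epsilon\ge\tfrac\alpha2\|y-y_\sigma\|^2\ge\tfrac1{2L}\|g-G(\sigma)\|^2,\tag{7}$$
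$$\|g-G(\sigma)\|\le2L\|\tau-\sigma\|+2\sqrt{L\epsilon}.\tag{8}$$
If $\tau\ge0$, then $\frac\alpha2\|y-y^\star\|^2\le\Delta(\tau,y)+2\epsilon$. If $\ell=\nabla F$ and $y$ is an $\epsilon$-minimizer of the tolled potential, then $d(\tau^\star)-d(\tau)\le\Delta(\tau,y)+\epsilon$.

The proof is in App. A.1. In particular, $G$ is monotone and $2L$-Lipschitz.

**Problem 1.** In round $t$, the operator posts $\tau^t\ge0$ and observes $g^t=b-Ay^t$, where $y^t$ is an arbitrary $\epsilon^t$-equilibrium for $\tau^t$. Knowing $L$ and $\theta$ but not $\ell$, how quickly can it reduce the toll gap and the constraint violation?

## 5 Fractional toll algorithm

Dual ascent integrates the constraint violation once. We integrate it to a fractional order $q\in(1,q_\theta)$, with a memory of about $m$ rounds. Given a horizon $k$ and a gain $\gamma$, set
$$\rho=(2m)^{-10/k},\qquad a=(1-\rho)/\gamma,\tag{9}$$
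$$\Phi(z)=\frac{1}{\big(1-(1-a)z\big)\big(1-(1-\frac1m)z\big)^{q-1}},\qquad H(z)=\frac\gamma L\big(1+\gamma\Phi(\rho z)\big)=\sum_{j\ge0}h_jz^j.\tag{10}$$
We call integers $m\ge1$ and $k\ge3$ *admissible* if
$$m\log^2k\le\gamma^2k.\tag{11}$$
For $\gamma\le1/10$, this gives $a\le1/m$ and $h_j\ge0$.

**Algorithm 1 (Fractional toll synthesis).** Post $\tau^0\ge0$ and observe $g^0$. For $t=1,\dots,k$:

1. Set $u^t=\tau^0-\sum_{i=1}^{t-1}h_{t-i}v^i$.
2. Set $\tau^t=[u^t-h_0g^{t-1}]_+$ and $v^t=(u^t-\tau^t)/h_0$.
3. Post $\tau^t$ and observe $g^t$.

Write $R=\|\tau^0-\tau^\star\|$ and $E^k=\sum_{t=0}^k\epsilon^t$. We use the weighted averages
$$W_t=\sum_{i=t+1}^k\rho^{2(k-i)}h_{i-1-t},\qquad w_t=\frac{W_t}{\sum_{i=1}^{k-1}W_i},\qquad(\bar\tau^k,\bar y^k)=\sum_{t=1}^{k-1}w_t(\tau^t,y^t).\tag{12}$$

**Theorem 1.** For every $\theta\in[0,\pi/2)$ and $q\in(1,q_\theta)$, there are $\gamma,c>0$, depending only on $\theta$ and $q$, with the following property. Under Assumption 1, for all admissible $m,k$ and all errors $\epsilon^t\ge0$, Algorithm 1 satisfies
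$$\sum_{t=1}^{k-1}w_t\,\Delta(\tau^t,y^t)\le\frac{c\log(2m)}{k}\Big(\frac{LR^2}{m^{q-1}}+mE^k\Big).\tag{13}$$

The proof is in App. A.5. Below, $c$ may be enlarged, but it still depends only on $\theta$ and $q$.

**Corollary 1.** Under the hypotheses of Theorem 1, the right side of (13) also bounds $\alpha\|\bar y^k-y^\star\|^2$, and
$$\|[A\bar y^k-b]_+\|\le\frac{c\log(2m)}{m^{q-1}k}\Big(LR+\sqrt{m^qLE^k}\Big).\tag{14}$$
If $\ell=\nabla F$ and each $y^t$ is an $\epsilon^t$-minimizer of the tolled potential, the right side of (13) bounds $d(\tau^\star)-d(\bar\tau^k)$ as well.

**Remark 2.** For $m=1$, these bounds have the same order as those of [1], with weighted averages in place of uniform ones. Longer memory helps when the responses are accurate. If $\epsilon^t=\epsilon$ and $m\approx(LR^2/(k\epsilon))^{1/q}$ is admissible, then (13) is of order $\log(2m)\,\epsilon^{1-1/q}(LR^2/k)^{1/q}$.

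With exact responses, no averaging is needed.

**Theorem 2.** Under the hypotheses of Theorem 1, let all $\epsilon^t=0$ and let $m=\lfloor\gamma^2k/\log^2k\rfloor\ge1$. Then
$$\frac\alpha2\|y^k-y^\star\|^2\le\Delta(\tau^k,y^k)\le\frac{cLR^2\log^3k}{k^q},\qquad\|[Ay^k-b]_+\|\le\frac{cLR\log^3k}{k^q}.$$

The proof is in App. A.6. Running the algorithm with a slightly larger order absorbs the logarithms, so every exponent below $q_\theta$ is attained. For the toll gap and the violation, this threshold is sharp.

**Theorem 3.** Fix $\theta\in[0,\pi/2)$, $\alpha,R>0$ and $k\ge1$. Consider a deterministic algorithm that is given $A,b,\alpha,\theta,R$, posts $k$ tolls, observes $G$ exactly at each of them, and returns a toll $\hat\tau$. There is a game with affine costs, $3k+1$ states and $\|\tau^\star\|=R$ that satisfies Assumption 1 and has
$$\Delta(\hat\tau,y_{\hat\tau})\ge\frac{\cos^2\theta}{1536}\,\frac{LR^2}{k^{q_\theta}},\qquad\|[Ay_{\hat\tau}-b]_+\|\ge\frac{\cos^2\theta}{1536}\,\frac{LR}{k^{q_\theta}}.$$
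The same holds if the algorithm knows $\mathcal Y$ and observes all of $y_\tau$, provided its tolls obey a finite cap that is independent of the population size.

The proof is in App. A.7.

## 6 Congestion Spillover in Ride-share Networks

In the ride-share model of [1], the cost of a state-action pair depends only on its own load. Suppose that all these costs have slope at least $\alpha_0>0$. Now let drivers in one zone also delay drivers downstream, which adds a term $Sy$ to the cost vector. If $S$ is not symmetric, the cost vector is no longer a gradient.

Suppose that $\|S\|\le r\alpha_0$ with $r<1$. The numerical range of the Jacobian then lies within distance $r\alpha_0$ of $[\alpha_0,\infty)$. Hence Assumption 1 holds with $\alpha=(1-r)\alpha_0$ and $\theta=\arcsin r$. For $r=1/2$ and exact responses, Theorem 2 gives every exponent below $5/3$.

## 7 Conclusion

Under Assumption 1, tolls can be learned faster than $1/k$ without a potential. With exact constraint values, the optimal dimension-free exponent for deterministic algorithms is $2-2\theta/\pi$, in the sense of a supremum. For $\theta>0$, we have not determined whether the endpoint is attained or whether the error term in (13) is optimal. Adapting to an unknown angle is also left open.

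## A Appendix

For vector sequences indexed by $\mathbb Z$, write $\langle x,x'\rangle=\sum_t\langle x_t,x'_t\rangle$ and $\hat x(\xi)=\sum_tx_tz^t$, where $z=e^{-i\xi}$. An integral with no stated variable is over $\xi\in[-\pi,\pi]$ against $d\xi/2\pi$.

In A.2 and A.3, the constants in $O(\cdot)$ and $\lesssim$ depend only on $\theta$ and $q$, and not on $\gamma$. From A.4 on, they may also depend on $\gamma$, which is fixed there in terms of $\theta$ and $q$.

### A.1 Proof of Proposition 1

Apply (4) at $y''=(y+y')/2$ to get $\langle\ell(y'')+A^\top\tau,y-y'\rangle\le2\epsilon$. Strong monotonicity gives $\langle\ell(y'')-\ell(y'),y-y'\rangle\ge\frac\alpha2\|y-y'\|^2$. Subtracting proves (6).

Take $y'=y_\sigma$ in (6) and subtract $\langle\ell(y_\sigma)+A^\top\sigma,y-y_\sigma\rangle\ge0$. This proves (7), and (8) follows by Cauchy–Schwarz and solving a quadratic inequality.

The distance bound follows from (7) with $\sigma=\tau^\star$, because $\langle G(\tau^\star),\tau-\tau^\star\rangle\ge0$ for $\tau\ge0$. Finally,
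$$d(\tau^\star)\le F(y)+\langle\tau,Ay-b\rangle+\Delta(\tau,y)\le d(\tau)+\epsilon+\Delta(\tau,y).\qquad\blacksquare$$

### A.2 A cycle inequality for the tolled game

Put $\kappa=\tan\theta$. Since $q<q_\theta$, we can fix $\bar\kappa>\kappa$ with
$$\operatorname{arccot}\bar\kappa>(q-1)\pi/2.\tag{A.1}$$

**Lemma 1 (Cycle inequality).** There are $\kappa'\in(\kappa,\bar\kappa)$, $c_0\in(0,1/4]$ and numbers $0<\lambda_j\lesssim(1+j^2)^{-1}$ for $j\in\mathbb Z$, all independent of the game, with the following properties. The operator $(\mathcal M_0x)_t=\sum_j\lambda_j(x_t-x_{t-j})$ has symbol
$$\mu(\xi)=\sum_j\lambda_j(1-z^j)=i\xi+\kappa'|\xi|+O(\xi^2).\tag{A.2}$$
Under Assumption 1, let $y^t$ be an $\epsilon^t$-equilibrium for $\tau^t$ for each $t\in\mathbb Z$. Suppose that $(\tau^t,y^t,\epsilon^t)=(\sigma,y_\sigma,0)$ for all but finitely many $t$. Then $x_t=\tau^t-\sigma$ and $e_t=g^t-G(\sigma)$ satisfy
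$$\langle e,\mathcal M_0x\rangle\ge\frac{c_0}L\langle e,\mathcal M_0e\rangle-\frac1{c_0}\sum_t\epsilon^t.\tag{A.3}$$

**Proof.** *Step 1: the kernel.* For $r>0$, let
$$\mathsf P(s,r)=\frac{r}{\pi(r^2+s^2)},\qquad\omega_t(s,r)=\int_t^{t+1}\mathsf P(s-s',r)\,ds'.$$
The $\omega_t$ are positive and harmonic, with $\sum_t\omega_t=1$ and $\int_{\mathbb R}\omega_t\,ds=1$. We also have
$$|\partial_r\mathsf P|\le\mathsf P/r,\qquad|\partial_s\mathsf P|\le\min\{1/r,\,2/|s|\}\,\mathsf P.$$

Fix a small $\eta\in(0,1/4)$ and work on the line $r=\eta$. Let $K_0(s)=1/\eta$ if $\operatorname{dist}(s,\mathbb Z)<\sqrt\eta$, and $K_0(s)=2/\sqrt\eta$ otherwise. We claim that $|\partial_s\omega_t|\le K_0\omega_t$ for every $t$. The bounds on $\mathsf P$ give this except when $\operatorname{dist}(s,\mathbb Z)\ge\sqrt\eta$ and $t=\lfloor s\rfloor$. In that case $\omega_t\ge1/2$, and summing over the other indices gives $|\partial_s\omega_t|\le K_0(1-\omega_t)\le K_0\omega_t$.

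On this line define
$$\mathcal D=-\partial_s-\kappa\partial_r,\qquad K=\kappa/\eta+K_0+1,\qquad\tilde\omega_t=\mathcal D\omega_t+K\omega_t.$$
Then $\omega_t\le\tilde\omega_t\le B\omega_t$ for a constant $B=B(\eta,\kappa)$. Since $K$ has period one, we may define
$$\lambda_{t'-t}=\int_{\mathbb R}\tilde\omega_t\,\omega_{t'}\,ds.$$
These numbers are positive. The decay $\omega_0=O((1+s^2)^{-1})$ gives $\lambda_j=O((1+j^2)^{-1})$. Since $\int_{\mathbb R}\mathcal D\omega_t\,ds=0$, their sum is
$$\bar\lambda=\int_{\mathbb R}\tilde\omega_t\,ds=\int_0^1K\,ds.$$
Put $\kappa'=2\eta\bar\lambda-\kappa$. Then $\kappa<\kappa'\le\kappa+8\sqrt\eta+2\eta$. We choose $\eta$ so that $\kappa'<\bar\kappa$.

*Step 2: the symbol.* Let $\phi=\sum_t\omega_tz^t$, the harmonic extension of $e^{-i\xi\lfloor s\rfloor}$. Folding $\sum_j\lambda_jz^j=\int_{\mathbb R}\tilde\omega_0\phi\,ds$ onto $[0,1]$ gives
$$\mu(\xi)=\int_0^1K(1-|\phi|^2)\,ds-\int_0^1\phi\,\overline{\mathcal D\phi}\,ds.\tag{A.4}$$
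With $\xi_l=\xi+2\pi l$, the Fourier expansion of $\phi$ is
$$\phi=\sum_{l\in\mathbb Z}\varphi_l\,e^{-r|\xi_l|}e^{-i\xi_ls},\qquad\varphi_l=\frac{e^{i\xi}-1}{i\xi_l}.$$
Here $\varphi_0=1+i\xi/2+O(\xi^2)$, and $\varphi_l=\xi/(2\pi l)+O(\xi^2/|l|)$ for $l\ne0$.

In $e^{i\xi s}\phi$, the first-order terms with indices $l$ and $-l$ have a purely imaginary sum. Hence $|\phi|^2=1-2\eta|\xi|+O(\xi^2)$ on $r=\eta$, uniformly in $s$. Parseval's identity gives
$$-\int_0^1\phi\,\overline{\mathcal D\phi}\,ds=\sum_l(i\xi_l-\kappa|\xi_l|)\,|\varphi_l|^2e^{-2\eta|\xi_l|}=i\xi-\kappa|\xi|+O(\xi^2).$$
Substituting both expansions in (A.4) proves (A.2).

*Step 3: harmonic extension of the responses.* Let $Y=\sum_t\omega_ty^t\in\mathcal Y$ and $U=\ell(Y)-\ell(y_\sigma)$. Since $Y$ is harmonic,
$$\partial_s\langle U,\kappa Y_s-Y_r\rangle+\partial_r\langle U,Y_s+\kappa Y_r\rangle=\kappa\big(Y_s^\top J_+Y_s+Y_r^\top J_+Y_r\big)+2Y_s^\top J_-Y_r,$$
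where $J_\pm$ are evaluated at $Y$. The right side is nonnegative by (3).

Integrate over $r>\eta$. There is no flux at infinity, because $\|U\|\,\|\nabla Y\|$ decays like $|(s,r)|^{-3}$. Since $\int_{\mathbb R}\mathcal DY\,ds=0$, the divergence theorem gives
$$\int_{\mathbb R}\langle\ell(Y),\mathcal DY\rangle\,ds\ge0\qquad\text{on }r=\eta.$$

We have $\mathcal DY=\sum_t\tilde\omega_t(y^t-Y)$, because $\sum_t\mathcal D\omega_t=0$ and $\sum_t\omega_t(y^t-Y)=0$. The coefficients $\tilde\omega_t$ are positive, so we may apply (6) to each term with $y'=Y$. This gives
$$\sum_{t,t'}\lambda_{t'-t}\langle\tau^t,g^t-g^{t'}\rangle+2\bar\lambda\sum_t\epsilon^t\ge\frac\alpha2\int_{\mathbb R}\sum_t\tilde\omega_t\|y^t-Y\|^2\,ds.$$
The double sum converges absolutely. Replacing $\tau^t$ by $\tau^t-\sigma$ does not change it, so it equals $\langle e,\mathcal M_0x\rangle$.

For the right side, use $\tilde\omega_t\ge\omega_t$ and the identity
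$$\sum_t\omega_t\|y^t-Y\|^2=\tfrac12\sum_{t,t'}\omega_t\omega_{t'}\|y^t-y^{t'}\|^2.$$
Since $\omega_t\ge\tilde\omega_t/B$, the right side is at least
$$\frac\alpha{4B}\sum_{t,t'}\lambda_{t'-t}\|y^t-y^{t'}\|^2\ge\frac1{2BL}\langle e,\mathcal M_0e\rangle.$$
This proves (A.3). $\blacksquare$

### A.3 Frequency response of the update

Let $\gamma\le1/10$, let $m,k$ be admissible, and put $\delta=1-\rho=\gamma a$. From (9) and (11),
$$\frac{5\log(2m)}k\le\delta\le\frac{10\log(2m)}k,\qquad a\le\frac1m,\qquad m\delta\Big(1+\log\frac1\delta\Big)\le20\gamma^2.\tag{A.5}$$
Write $D_1=1-(1-a)z$ and $D_2=1-(1-1/m)z$. On the unit circle, $\operatorname{Re}D_1\ge a$, $\operatorname{Re}D_2\ge1/m$, and
$$|\xi|/\pi\le|D_1|\le a+|\xi|,\qquad|D_1|\le2|D_2|,\qquad|D_1|,|D_2|\le2.\tag{A.6}$$
Define
$$\Psi=H(z/\rho)=\frac\gamma L\big(1+\gamma\Phi(z)\big),\qquad\mu_\rho(\xi)=\sum_j\lambda_j(1-\rho^{|j|}z^j).$$

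**Lemma 2 (Phase margin).** There are $\vartheta,c_1>0$ such that the following holds for all sufficiently small $\gamma$, uniformly over admissible $m,k$. The functions $M=\mu_\rho+\vartheta/m$ and $X=\operatorname{Re}(M\Psi)/|\Psi|^2$ satisfy
$$\operatorname{Re}M\ge c_1|M|,\qquad|M(\xi)-M(0)|\le\frac{|D_1|}{c_1},\qquad X\ge\frac{c_1L}\gamma|M|\big(|D_1|^2+am^{1-q}\big).\tag{A.7}$$

**Proof.** We have $\operatorname{Re}\mu>0$ for $0<|\xi|\le\pi$. Together with (A.2), this places $\mu$ in a sector $|\arg|\le\pi/2-\beta$ for some $\beta\in(0,1)$. The function $\mu_\rho$ is the average of $\mu$ against the Poisson kernel of the disk. So $M$ lies in the same sector, which proves the first claim.

By (A.2), $|\operatorname{Im}\mu-\sin\xi|\lesssim1-\cos\xi$. Averaging this bound against the Poisson kernel gives
$$\operatorname{Im}M=\xi+O(\delta+\xi^2).\tag{A.8}$$
The series for $\mu_\rho$ and (A.5) give
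$$0\le\operatorname{Re}\mu_\rho(\xi)-\mu_\rho(0)\le\operatorname{Re}\mu(\xi),\qquad\mu_\rho(0)\lesssim\sum_{j\ge1}\frac{\min\{1,\delta j\}}{j^2}\lesssim\frac{\gamma^2}m.\tag{A.9}$$
Hence $|M(\xi)-M(0)|\lesssim|\xi|+\delta\lesssim|D_1|$, which is the second claim.

For the third, use (A.1) to choose $\vartheta\le1/16$ such that
$$\operatorname{arccot}(\bar\kappa+4\sqrt\vartheta)>(q-1)\pi/2,\qquad\bar\kappa\sqrt\vartheta+4\vartheta\le1/4.$$
Put $\chi=\min\{1,m|D_1|\}+a/|D_1|\le2$. We will show that
$$\operatorname{Re}\big(M(1+\gamma\Phi)\big)\gtrsim|M|\big(1+\gamma\chi|\Phi|\big).\tag{A.10}$$
By conjugate symmetry, take $\xi\ge0$. The angles $\psi_i=\arg D_i$ lie in $[0,\pi/2)$, with $\psi_1\le\xi/a$ and $\psi_2\le m\xi$. The phase of $M\Phi$ is
$$\Theta=\arg M-\psi_1-(q-1)\psi_2\le\pi/2-\beta.$$
We split into three ranges, using a small constant $\xi_0$.

*Range $\xi\le\beta a/4$.* Here $\psi_1,\psi_2\le\beta/4$, so $\Theta\ge-\pi/2+\beta/2$. This gives (A.10).

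*Range $\beta a/4\le\xi\le\xi_0$.* Here $\delta\le4\gamma\xi/\beta$. If $\xi_0$ and $\gamma$ are small, (A.2), (A.8) and (A.9) give
$$\operatorname{Im}M\ge\xi/2,\qquad\operatorname{Re}\mu\le\bar\kappa\operatorname{Im}M,\qquad\mu_\rho(0)\le\vartheta/m.$$
With $u=m\xi$, it follows that $\cot\arg M\le\bar\kappa+4\vartheta/u$.

If $u\ge\sqrt\vartheta$, then $\arg M-(q-1)\psi_2$ is at least a positive constant. If $u<\sqrt\vartheta$, then $\tan\arg M\ge4u$, so $\arg M\ge2u$ and $\arg M-(q-1)\psi_2\ge u$. Moreover, $\pi/2-\psi_1\ge\cos\psi_1\ge a/|D_1|$, and $|D_1|\lesssim\xi$ in this range. Therefore $\Theta+\pi/2\gtrsim\chi$, which gives (A.10).

*Range $\xi\ge\xi_0$.* Here $|\Phi|=O(1)$ by (A.6). For small $\gamma$, (A.10) follows from $\operatorname{Re}M\ge|M|\sin\beta$.

Finally, (A.6) and $|D_2|\ge1/m$ give
$$|\Phi|\big(|D_1|^2+am^{1-q}\big)\le\frac{2|D_1|}{|D_2|}+\frac a{|D_1|}\le4\chi.$$
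Thus $|\Psi|^2(|D_1|^2+am^{1-q})\lesssim(\gamma/L)^2(1+\gamma\chi|\Phi|)$. Comparing with (A.10) proves the third claim. $\blacksquare$

### A.4 The energy estimate

Fix $\gamma\le1/10$ small enough for Lemma 2 and such that $16\gamma\le c_0c_1^2$. Put $\Lambda=H(1)$ and $\pi_t=\rho^{2(k-t)}$. At $z=\rho$ we have $D_1\in[a,2a]$ and $D_2\in[1/m,2/m]$. Consequently
$$\Lambda\asymp\frac{m^{q-1}}{L\delta}.\tag{A.11}$$

We compare the iterates with a regularized optimal toll. The map $\tau\mapsto G(\tau)+(\tau-\tau^0)/\Lambda$ is continuous and strongly monotone. Its variational inequality on $\mathbb R_+^C$ therefore has a unique solution $\sigma$ [25], which satisfies
$$\bar v:=\frac{\tau^0-\sigma}\Lambda=G(\sigma)+\bar\nu,\qquad\bar\nu\in N(\sigma).$$
Since $0\in G(\tau^\star)+N(\tau^\star)$, monotonicity gives $\langle\tau^0-\sigma,\sigma-\tau^\star\rangle\ge0$. Hence
$$\|\tau^0-\sigma\|\le R,\qquad\|\sigma-\tau^\star\|\le R,\qquad\|\bar v\|\le R/\Lambda.\tag{A.12}$$

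For $1\le t\le k$, Algorithm 1 gives
$$\tau^t=\tau^0-\sum_{i=1}^th_{t-i}v^i,\qquad\nu^t:=v^t-g^{t-1}\in N(\tau^t).\tag{A.13}$$
Define
$$\Gamma_t=\big(\langle g^t-G(\sigma),\tau^t-\sigma\rangle+2\epsilon^t\big)+\langle\nu^t-\bar\nu,\tau^t-\sigma\rangle.$$
Both summands are nonnegative. By (7), the first is at least $\|g^t-G(\sigma)\|^2/(2L)$.

**Lemma 3 (Energy estimate).** Under Assumption 1,
$$\sum_{t=1}^k\pi_t\Big(\Gamma_t+\frac{\|\tau^t-\sigma\|^2}\Lambda\Big)\lesssim mE^k+\frac{LR^2}{m^{10}}.$$

**Proof.** For $1\le t\le k$, define the scaled deviations
$$x_t=\rho^{k-t}(\tau^t-\sigma),\qquad e_t=\rho^{k-t}(g^t-G(\sigma)),\qquad n_t=\rho^{k-t}(\nu^t-\bar\nu).\tag{A.14}$$
Set them to zero for $t\le0$. Let $\mathcal M_\rho$ and $\mathcal M$ be the convolution operators with symbols $\mu_\rho$ and $M$. The operator $\mathcal M$ is bounded on $\ell_2$, and it is coercive because $\operatorname{Re}M\ge\vartheta/m$.

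*Step 1: a virtual continuation.* For $T>k$, extend $x$ to a sequence $x^T$ by requiring
$$(\mathcal Mx^T)_t=0\ \text{ for }k<t\le T,\qquad x^T_t=0\ \text{ for }t>T.$$
Also let $x^\infty\in\ell_2$ be the extension with $(\mathcal Mx^\infty)_t=0$ for all $t>k$. By the Lax–Milgram theorem, these extensions exist and are unique. The $x^T$ are Galerkin approximations of $x^\infty$, so $x^T\to x^\infty$ in $\ell_2$ by Céa's lemma.

For finite $T$, define $\tau^t$ for $k<t\le T$ through (A.14). The equations for the extension become
$$\Big(\bar\lambda+\frac\vartheta m\Big)(\tau^t-\sigma)=\sum_{j:\,1\le t-j\le T}\lambda_j\,\rho^{|j|+j}(\tau^{t-j}-\sigma).$$
The coefficients on the right are nonnegative and sum to at most $\bar\lambda$. So the new tolls are the fixed point of a contraction that takes convex combinations of $\sigma,\tau^1,\dots,\tau^T$. They are therefore nonnegative. Assign to them $y^t=y_{\tau^t}$, $\epsilon^t=0$ and $\nu^t=0$, and extend $e$, $n$ and $\Gamma$ accordingly. Set $e_t=n_t=0$ for $t>T$.

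*Step 2: weighting the cycle inequality.* For $1\le i\le T$, consider the sequence that equals $(\tau^t,y^t,\nu^t,\epsilon^t)$ on $[i,T]$ and $(\sigma,y_\sigma,\bar\nu,0)$ elsewhere. Lemma 1 applies to it. For this sequence we also have
$$\sum_{t,j}\lambda_j\langle\nu^t-\bar\nu,\tau^t-\tau^{t-j}\rangle\ge0.$$
Indeed, each term involving $\nu^t$ is nonnegative, and the terms involving $\bar\nu$ sum to zero.

Add this inequality to (A.3). Multiply by $\pi_i-\pi_{i-1}>0$, or by $\pi_1$ when $i=1$, and sum over $i$. The pair $(t,t')$ receives the weight
$$\pi_{\min\{t,t'\}}=\rho^{k-t}\rho^{k-t'}\rho^{|t-t'|}.$$
In the variables (A.14), the result is
$$\langle e+n,\mathcal M_\rho x^T\rangle\ge\frac{c_0}L\langle e,\mathcal M_\rho e\rangle-\frac{E^k}{c_0}.$$
The lower bound on $\Gamma_t$ also gives
$$\langle e+n,x^T\rangle\ge\frac12\sum_{t=1}^k\pi_t\Gamma_t+\frac{\|e\|^2}{4L}-2E^k.$$
Add $\vartheta/m$ times the second inequality to the first, and use the definition of $x^T$:
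$$\sum_{t=1}^k\langle e_t+n_t,(\mathcal Mx^T)_t\rangle\ge\frac\vartheta{2m}\sum_{t=1}^k\pi_t\Gamma_t+\frac{c_0}L\langle e,\mathcal Me\rangle-O(E^k).\tag{A.15}$$
For $t>k$, the vector $e_t$ is a $2L$-Lipschitz function of $x_t$ that vanishes at zero. So $e$ also converges in $\ell_2$ as $T\to\infty$, and (A.15) holds in the limit. From now on, $x$ and $e$ denote these limits.

*Step 3: the update in the frequency domain.* Taking generating functions in (A.13) gives
$$\rho^{-1}e_{t-1}+n_t=f_t-(\Psi^{-1}x)_t\qquad(1\le t\le k).\tag{A.16}$$
Here $\hat f=\rho^k\mathcal F(z/\rho)$, where
$$\mathcal F(z)=z\,\frac{1/H(z)-1/H(1)}{1-z}\,(\tau^0-\sigma)-z\big(g^0-G(\sigma)\big).$$

On the closed unit disk,
$$\frac1\Psi=\frac L\gamma\,\frac{D_1}{D_1+\gamma D_2^{1-q}}.$$
The last denominator has real part at least $\gamma2^{1-q}\cos((q-1)\pi/2)>0$. Thus $\Psi^{-1}$ is a bounded causal convolution, and $f$ is an $\ell_2$ sequence supported on $t\ge1$.

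Since $|D_2|\ge1/m$ on the disk, the first two derivatives of $1/H$ on $|z|\le1/\rho$ are $O(Lm^2)$ and $O(Lm^4)$. Put $\tilde R=R+\sqrt{\epsilon^0/L}$. By (8) and (A.12), both the supremum and the Lipschitz constant of $\hat f$ are $O(m^4\rho^kL\tilde R)$.

By (A.16), the left side of (A.15) equals
$$\sum_{t\in\mathbb Z}\big\langle e_t-\rho^{-1}e_{t-1}+f_t-(\Psi^{-1}x)_t,\ (\mathcal Mx)_t\big\rangle.\tag{A.17}$$
The sum extends to $\mathbb Z$ because its first factor vanishes for $t\le0$ and its second factor vanishes for $t>k$.

*Step 4: estimating (A.17).* Let $\mathcal X=\int X\|\hat x\|^2$. By Parseval's identity, the term involving $\Psi^{-1}$ equals $-\mathcal X$.

Since $|1-z/\rho|\le4|D_1|$, Young's inequality and (A.7) bound the term involving $e$ by
$$\frac{\mathcal X}4+16\int\frac{|D_1|^2|M|^2}X\|\hat e\|^2\le\frac{\mathcal X}4+\frac{16\gamma}{c_1^2L}\langle e,\mathcal Me\rangle.$$
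By the choice of $\gamma$, the last term is absorbed by the right side of (A.15).

The remaining term is $\int M\,\overline{\hat f}^{\,\top}\hat x$. Since $\int\hat x=x_0=0$, we may subtract from $M\overline{\hat f}$ its value at $\xi=0$. By (A.6), (A.7) and $|M|=O(1)$, the difference is $O(m^4\rho^kL\tilde R|D_1|)$. Also $X\gtrsim L|D_1|^2/m$. Hence this term is at most
$$\mathcal X/4+O(m^9\rho^{2k}L\tilde R^2).$$

Combining the three estimates gives
$$\frac1m\sum_{t=1}^k\pi_t\Gamma_t+\mathcal X\lesssim E^k+m^9\rho^{2k}L\tilde R^2.$$
By (A.7) and (A.11), $X\gtrsim Lam^{-q}\gtrsim1/(m\Lambda)$. Multiplying by $m$ and using $\rho^{2k}\le m^{-20}$ proves the lemma. $\blacksquare$

### A.5 Proof of Theorem 1 and Corollary 1

Put $\mathcal B=R^2/\Lambda+\delta mE^k$. By (A.5) and (A.11), $\mathcal B$ has the order of the right side of (13), and $\tilde R^2\lesssim\Lambda\mathcal B$. Lemma 3, Cauchy–Schwarz and $\delta\sum_{t\le k}\pi_t\le1$ give
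$$\delta\sum_{t=1}^k\pi_t\Gamma_t\lesssim\mathcal B,\qquad\delta\sum_{t=1}^k\pi_t\|\tau^t-\sigma\|\lesssim\sqrt{\Lambda\mathcal B}.\tag{A.18}$$

*The weights.* At $z=1/\rho$ we have $D_1\ge a/2$ and $D_2\ge1/(2m)$. Hence $H(\rho^{-2})\le16\Lambda$. Since $h_j\ge0$, this implies
$$W_t\le16\Lambda\pi_{t+1},\qquad\sum_{j\ge k/2}h_j\le16\Lambda\rho^k\le\Lambda/2.$$
Therefore
$$Z:=\sum_{t=1}^{k-1}W_t=\sum_{i=2}^k\pi_i\sum_{j=0}^{i-2}h_j\ge\frac\Lambda2\sum_{k/2+1\le i\le k}\pi_i\gtrsim\frac\Lambda\delta.$$
In particular, $w_t\lesssim\delta\pi_{t+1}\lesssim\delta\pi_t$.

*The violation.* Let $\tilde v=\sum_{t=1}^{k-1}w_tv^{t+1}$. Summing (A.13) with weights $\pi_t$ gives
$$Z\tilde v=\sum_{t=1}^k\pi_t(\tau^0-\tau^t)-W_0v^1.$$
Compare $\tau^1=[\tau^0-h_0g^0]_+$ with $\tau^\star=[\tau^\star-h_0G(\tau^\star)]_+$. By (8) and $h_0\asymp1/L$, we get $\|v^1\|\lesssim L\tilde R$. Also $W_0/Z\lesssim\delta\pi_1\lesssim\delta m^{-20}\lesssim1/(L\Lambda)$. With (A.12) and (A.18), this proves
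$$\|\tilde v\|\lesssim\sqrt{\mathcal B/\Lambda}.\tag{A.19}$$
Because $\nu^{t+1}\le0$, we have $A\bar y^k-b=-\sum_tw_tg^t\le-\tilde v$ componentwise. Now (14) follows from (A.19), (A.5) and (A.11).

*The gap.* Split $\Delta(\tau^t,y^t)=\langle g^t,\tau^t-\sigma\rangle+\langle g^t,\sigma-\tau^\star\rangle$. Since $\nu^t\in N(\tau^t)$,
$$\langle g^t,\tau^t-\sigma\rangle\le\langle g^t+\nu^t,\tau^t-\sigma\rangle\le\Gamma_t+\langle\bar v,\tau^t-\sigma\rangle.\tag{A.20}$$
For the second part, write $g^t=v^{t+1}-\nu^{t+1}$ and note that
$$\langle\nu^{t+1},\tau^\star-\sigma\rangle\le\langle\nu^{t+1},\tau^{t+1}-\sigma\rangle\le\langle\nu^{t+1}-\bar\nu,\tau^{t+1}-\sigma\rangle\le\Gamma_{t+1}.$$
Averaging and applying (A.12), (A.18) and (A.19) gives
$$\sum_tw_t\Delta(\tau^t,y^t)\le\sum_tw_t\Big(\Gamma_t+\Gamma_{t+1}+\frac R\Lambda\|\tau^t-\sigma\|\Big)+R\|\tilde v\|\lesssim\mathcal B+R\sqrt{\mathcal B/\Lambda}\lesssim\mathcal B.$$
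This proves (13). The other two claims of Corollary 1 follow from Proposition 1, Jensen's inequality and $\sum_tw_t\epsilon^t\lesssim\delta E^k\le\mathcal B$. $\blacksquare$

### A.6 Proof of Theorem 2

Here $m\asymp k/\log^2k$, so $L\Lambda\lesssim k^2$ and $1/\Lambda\lesssim L\log^3k/k^q$. The term $t=k$ in Lemma 3 gives
$$\Gamma_k\lesssim LR^2/k^2,\qquad\|\tau^k-\sigma\|\lesssim Rk/m^5\lesssim R/k^2.$$
Since $-G(\sigma)\le-\bar v$ and $G$ is $2L$-Lipschitz,
$$\|[Ay^k-b]_+\|\le R/\Lambda+2L\|\tau^k-\sigma\|.$$
Next, $\langle G(\sigma),\sigma-\tau^\star\rangle\le\langle\bar v,\sigma-\tau^\star\rangle\le R^2/\Lambda$. Together with (A.20), this gives
$$\Delta(\tau^k,y^k)\le\Gamma_k+R^2/\Lambda+(R/\Lambda+2LR)\,\|\tau^k-\sigma\|.$$
Both rates follow, and Proposition 1 gives the distance bound. $\blacksquare$

### A.7 Proof of Theorem 3

In this proof, $q=q_\theta$ and $n=2k$. Let $\mathsf e_0,\dots,\mathsf e_{n-1}$ be the standard basis of $\mathbb R^n$.

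*A matrix that reveals one coordinate per query.* Define
$$\psi(z)=(1-z)(1-1/z)^{q-1}=-z(1-1/z)^q=\sum_{j\le1}\psi_jz^j,$$
and let $B_0=(\psi_{i-j})_{0\le i,j<n}$. The vector $B_0\mathsf e_j$ is supported on indices at most $j+1$.

On the unit circle, $|\psi|=|1-z|^q\le4$ and $|\arg\psi|\le(2-q)\pi/2=\theta$. For a complex vector $u$, the number $u^*B_0u=\int\psi|\hat u|^2$ therefore lies in the sector of half-angle $\theta$, and
$$\operatorname{Re}u^*B_0u\ge\cos\theta\int|1-z|^q|\hat u|^2\ge\frac{\cos\theta}4\|B_0u\|^2.\tag{A.21}$$
Since $|\hat u|^2\le n\|u\|^2$, at least half of $\int|\hat u|^2$ comes from $|\xi|\ge\pi/(2n)$. There $|1-z|\ge1/n$, so
$$\operatorname{Re}u^*B_0u\ge\frac{\cos\theta}{2n^q}\|u\|^2.\tag{A.22}$$

*A solution with a long tail.* Write $(1-z)^{-q}=\sum_{i\ge0}\beta_iz^i$, and put $x^\circ_j=\beta_{n-1-j}/\beta_{n-1}$ for $0\le j<n$. As formal series in $1/z$,
$$\psi(z)\sum_{j\le n-1}\beta_{n-1-j}z^j=-z^n.$$
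The terms with $j<0$ contribute only nonpositive powers of $z$. Hence $B_0x^\circ$ is a multiple of $\mathsf e_0$.

The sequence $\beta_i=\prod_{l=1}^i(1+(q-1)/l)$ is increasing, while $\beta_i/(i+1)$ is nonincreasing. Thus $(n-j)/n\le x_j^\circ\le1$, and
$$\sum_{j\ge k}(x_j^\circ)^2\ge k/12\ge\|x^\circ\|^2/24.\tag{A.23}$$
Rescale $x^\circ$ to have norm $R$, which preserves the comparison between the two outer terms.

*The game.* For a $(3k+1)\times n$ matrix $U$ with orthonormal columns $u_0,\dots,u_{n-1}$, set
$$B=\frac{\cos\theta}{4\alpha}\big(UB_0U^\top+I-UU^\top\big),\qquad x^\star=Ux^\circ.$$
By (A.21) and (A.22), $B^{-1}$ exists, its symmetric part is at least $\alpha I$, and its numerical range lies in the sector.

Take one time step, $3k+1$ states of equal mass, and two actions per state. Let $(Qy)_s=(y_{0s0}-y_{0s1})/\sqrt2$, so that $QQ^\top=I$. Define
$$\ell(y)=Q^\top(B^{-1}Qy-x^\star)+\alpha(I-Q^\top Q)y,\qquad A=\begin{pmatrix}Q\\-Q\end{pmatrix},\qquad b=0.$$
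Assumption 1 holds, and $L=2/\alpha$.

For a toll $\tau=(\tau_+,\tau_-)$, put $x=\tau_+-\tau_-$. The feasible directions lie in the range of $Q^\top$. The equilibrium is therefore given by
$$Qy_\tau=B(x^\star-x),\tag{A.24}$$
provided the mass is large enough for this distribution to be nonnegative. In particular, $\tau^\star=([x^\star]_+,[-x^\star]_+)$ is optimal and has norm $R$.

*The resisting oracle.* Let $x^0,\dots,x^{k-1}$ correspond to the posted tolls, and let $x^k$ correspond to $\hat\tau$. After seeing $x^t$, choose $u_t$ orthogonal to $x^0,\dots,x^t$ and to the earlier columns. After seeing $x^k$, choose all remaining columns in the same way. The dimension $3k+1$ leaves enough room.

Then $U^\top x^t$ is supported on indices below $t$. Since $B_0x^\circ$ is a multiple of $\mathsf e_0$, the response (A.24) to $x^t$ depends only on the columns $u_0,\dots,u_t$. So it can be given before the later columns are chosen.

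The observed constraint values do not depend on the mass, and we choose the mass afterwards so that (A.24) holds at all $k+1$ tolls. If the tolls obey a cap, we can instead choose the mass in advance. In that case $Qy_\tau$ determines $y_\tau$, so observing $y_\tau$ reveals nothing more.

Finally, (A.23) shows that $u=x^\circ-U^\top x^k$ has $\|u\|^2\ge R^2/24$. Using (A.22) and $n^q\le4k^q$,
$$\Delta(\hat\tau,y_{\hat\tau})=(x^\star-x^k)^\top B(x^\star-x^k)\ge\frac{L\cos\theta}8\,u^\top B_0u\ge\frac{L\cos^2\theta}{64k^q}\|u\|^2,$$
$$\|[Ay_{\hat\tau}-b]_+\|=\|B(x^\star-x^k)\|\ge\frac{L\cos\theta}8\|B_0u\|\ge\frac{L\cos^2\theta}{64k^q}\|u\|.$$
These imply the two stated bounds. $\blacksquare$
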